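\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title[Sharp logarithmic convexity for Ornstein-Uhlenbeck equations]
{Sharp logarithmic convexity for Ornstein-Uhlenbeck equations:
dimension versus angle of analyticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the best exponent $\theta$ in the estimate
$\|u(\tau T)\|\le K\|u(0)\|^{1-\theta}\|u(T)\|^{\theta}$, $0<\tau<1$, for
Ornstein-Uhlenbeck equations in $L^2(\R^N,\d\mu)$, where $\mu$ is a
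nondegenerate Gaussian invariant measure. Among the equations whose angle of
analyticity is at least $\psi\in(0,\frac\pi2)$, the worst value of this exponent is
$\tau^{\pi/(2\psi)}+N^{2\psi/\pi-1}\tau$, up to factors depending only on $\psi$.
As $N\to\infty$, the worst value tends exactly to the classical harmonic measure.
With no condition on the angle, and with hypoelliptic equations allowed, it lies
between $(c\tau)^{2N-1}$ and $\tau^{2N-1}$ for an absolute constant $c>0$.
For positive definite diffusion, we deduce the sharp order of the worst-case
backward stability for given $N$ and $\psi$, and the optimal logarithmic rate for
recovering initial data from a non-dense thick set.
\end{abstract}

\maketitle

\section{Introduction}
Fix a dimension $N\ge1$ and a final time $T>0$, and let $u$ solve the
Ornstein-Uhlenbeck equation
\begin{equation}\label{ou}
\begin{cases}
\partial_t u=\mathrm{tr}(Q\nabla^2u)+Bx\cdot\nabla u, & 0<t<T,\ x\in\R^N,\\
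u|_{t=0}=u_0, & x\in\R^N.
\end{cases}
\end{equation}
Throughout, $Q$ and $B$ are real matrices, $Q$ is symmetric positive semidefinite, and
\begin{equation}\label{spec}
\sigma(B)\subset\{\re z<0\},\qquad
Q_\infty:=\int_0^\infty \e^{tB}Q\,\e^{tB^\top}\d t>0 .
\end{equation}
We write $\mathcal O_N$ for the set of such pairs $(Q,B)$. The centered Gaussian
measure $\d\mu=\rho\,\d x$ with covariance $2Q_\infty$ is invariant, and we solve
\eqref{ou} in $L^2_\mu:=L^2(\R^N,\d\mu)$, with norm $\|\cdot\|_\mu$. If $Q>0$, the
semigroup is analytic. For $0<\psi<\frac\pi2$, let $\mathcal O_{N,\psi}$ consist of
the pairs with $Q>0$ whose angle of analyticity is at least $\psi$, and put
$$a:=1-\frac{2\psi}{\pi}\in(0,1).$$

A basic tool for recovering $u_0$ is the logarithmic convexity estimate
\begin{equation}\label{lc}
\|u(t)\|_\mu\le K\|u_0\|_\mu^{1-\theta}\|u(T)\|_\mu^{\theta}
\qquad\text{for all } u_0\in L^2_\mu .
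\end{equation}
For self-adjoint generators it holds with $\theta=t/T$ \cite{AN}. For analytic
semigroups, Krein and Prozorovskaya \cite{KP} and Miller \cite{Mi} obtained it with
a harmonic measure $w_\psi(t/T)$ as exponent. Ait Ben Hassi, Chorfi and Maniar
\cite{ACM} computed $w_\psi$, which is of order $(t/T)^{\pi/(2\psi)}$, and applied
it to \eqref{ou}. To our knowledge this is the best exponent available in $L^2_\mu$;
see the survey \cite{Ch}.

Our starting point is the paper of Chorfi and Maniar \cite{CM}. It uses a
superlinear power of $t/T$ in $L^2_\mu$ when the angle is less than $\frac\pi2$. In
$L^2(\R^N,\d x)$, where analyticity fails, it obtains the linear exponent $c\,t/T$,
with $c$ given by compactness. For small $t$, the non-analytic semigroup thus has
the better estimate. To decide whether this is an artifact of the proofs, we ask:
\begin{align*}
\textbf{Optimality: }&\text{how small can the best exponent in \eqref{lc} be,}\\
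&\text{given the dimension and the angle, or the dimension alone?}
\end{align*}
For $0<t\le T$, let $\theta(t,T)$ be the supremum of the $\theta\in[0,1]$ such that
\eqref{lc} holds with some $K$. Set
$$\Theta_{N,\psi}(\tau):=\inf_{\mathcal O_{N,\psi}}\theta(\tau T,T),\qquad
\Theta_{N}(\tau):=\inf_{\mathcal O_{N}}\theta(\tau T,T),\qquad 0<\tau<1.$$
The scaling $(Q,B)\mapsto(TQ,TB)$ shows that these numbers do not depend on $T$.
Theorems \ref{main} and \ref{noangle} give the answer:
\begin{gather*}
\Theta_{N,\psi}(\tau)\asymp_\psi\tau^{\frac{\pi}{2\psi}}+N^{-a}\tau,\qquad
\lim_{N\to\infty}\Theta_{N,\psi}(\tau)=w_\psi(\tau),\\
(c\tau)^{2N-1}\le\Theta_N(\tau)\le\tau^{2N-1}.
\end{gather*}
Here $\asymp_\psi$ means equality up to factors depending only on $\psi$, and $c>0$
is absolute. One can always take $K=1$. So the classical exponent has the right
order for $t/T\ge N^{-2\psi/\pi}$, and below this threshold the true exponent is
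linear. Moreover, in a given dimension, one estimate serves all the equations in
$\mathcal O_N$, analytic or not.

Section \ref{s2} collects known facts. In Section \ref{s3} we reduce \eqref{lc} to a
matrix inequality and prove the matrix estimates we need. Sections \ref{s4} and
\ref{s5} contain the two main theorems, and Section \ref{s6} applies the first one
to the recovery of initial data.

\section{Preliminaries}\label{s2}
For a matrix $X$, we set $\re X=\frac12(X+X^*)$, and denote by $\|X\|$ its operator
norm and by $W(X)=\{\langle Xx,x\rangle:x\in\C^N,\ |x|=1\}$ its numerical range.
Hermitian matrices are ordered as quadratic forms. We use the sectors
$$\Sigma=\{z\ne0:|\arg z|<\psi\},\qquad
\Gamma_\psi=\{z\ne0:|\arg z|\le\tfrac\pi2-\psi\}\cup\{0\}.$$
In particular, $\Gamma_0$ is the closed right half-plane.

\subsection{The Ornstein-Uhlenbeck semigroup}
Let $\mathcal T_\mu(t)$ be the semigroup of \eqref{ou} and $\mathcal A_\mu$ its
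generator. Define
$$A=-Q_\infty^{1/2}B^\top Q_\infty^{-1/2},\qquad H=\re A,\qquad S_t=\e^{-tA}.$$
From $BQ_\infty+Q_\infty B^\top=-Q$ we get $2H=Q_\infty^{-1/2}QQ_\infty^{-1/2}\ge0$,
so $S_t$ is a contraction. Conversely, each real matrix $A$ with $\re A>0$ comes
from the pair $(A+A^\top,-A^\top)$, for which $Q_\infty=I$.

Write $L^2_\mu=\bigoplus_{n\ge0}\mathcal H_n$, where
$\mathcal H_0\oplus\dots\oplus\mathcal H_n$ is the space of polynomials of degree at
most $n$. By \cite{CG}, $\mathcal H_n$ can be identified unitarily with the symmetric
tensors in $(\C^N)^{\otimes n}$ so that
\begin{equation}\label{sq}
\mathcal T_\mu(t)=\bigoplus_{n\ge0}S_t^{\otimes n}.
\end{equation}
In particular, the semigroup acts as $S_t$ on linear functions. For $Q>0$, the angle
formula of \cite{CFMP} (see also \cite[Theorem 2.1]{CM}) can be stated as
$$(Q,B)\in\mathcal O_{N,\psi}\iff W(A)\subset\Gamma_\psi\iff
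\|\e^{-zA}\|\le1\ \text{ for all } z\in\overline\Sigma .$$
In this case $\mathcal T_\mu(z)$ is a contraction for $z\in\overline\Sigma$.

\subsection{The harmonic measure}
Let $w=w_\psi$ be the bounded harmonic function on
$\Omega=\Sigma\setminus(1+\overline\Sigma)$, continuous on $\overline\Omega$, that
equals $0$ on $\partial\Sigma$ and $1$ on $1+\partial\Sigma$. By
\cite[Section 3]{ACM}, $w=\re\Phi$, where $\Phi$ maps $\Omega$ conformally onto the
strip $\{0<\re\eta<1\}$ and
\begin{equation}\label{conf}
(\Phi^{-1})'(\eta)=\sin\psi\,\big(\cot\tfrac{\pi\eta}{2}\big)^{a}.
\end{equation}

\begin{theorem}[see \cite{KP,Mi,ACM}]\label{known}
If $(Q,B)\in\mathcal O_{N,\psi}$ and $0<\tau\le1$, then
$$\theta(\tau T,T)\ge w_\psi(\tau)\ge\tfrac2\pi\,\tau^{\frac{\pi}{2\psi}}.$$
\end{theorem}

\section{Reduction to the drift matrix}\label{s3}
We first compute $\theta(t,T)$ for a given equation. Formula \eqref{sq} has been used
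in a similar way for the norm of the semigroup \cite{ASS}. Define the Hermitian matrix
$G\ge0$ by
$$\e^{-2G}=S_T^*S_T .$$

\begin{proposition}\label{exact}
Let $(Q,B)\in\mathcal O_N$, $0<t\le T$ and $0\le\theta\le1$. The following are
equivalent:
\begin{itemize}
\item[(a)] \eqref{lc} holds with some $K$;
\item[(b)] \eqref{lc} holds with $K=1$;
\item[(c)] $\|S_t\e^{\theta G}\|\le1$, that is, $S_t^*S_t\le\e^{-2\theta G}$.
\end{itemize}
In particular, they hold exactly when $\theta\le\theta(t,T)$.
\end{proposition}

\begin{proof}
Let $\mathcal R=\bigoplus_n(\e^{-G})^{\otimes n}$, so that
$\|u(T)\|_\mu=\|\mathcal Ru_0\|_\mu$. Under (c), formula \eqref{sq} and H\"older's
inequality give
$$\|u(t)\|_\mu\le\|\mathcal R^\theta u_0\|_\mu
\le\|u_0\|_\mu^{1-\theta}\|\mathcal Ru_0\|_\mu^\theta ,$$
which is (b). Clearly (b) implies (a).

Assume (a). Then $\|u(t)\|_\mu\le K\|\mathcal R^\theta u_0\|_\mu$ whenever $u_0$ is
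an eigenvector of $\mathcal R$. On $\mathcal H_n$, the operator $\mathcal R$ has at
most $(n+1)^N$ distinct eigenvalues. Decomposing $x^{\otimes n}$ along the
eigenspaces and using the Cauchy-Schwarz inequality, we find
$$|S_tx|^n\le K(n+1)^{N/2}|\e^{-\theta G}x|^n,\qquad x\in\C^N.$$
Taking $n$-th roots and letting $n\to\infty$ proves (c).
\end{proof}

Next, we compare the energy dissipated over two time intervals. Set
$$R_t=I-S_t^*S_t=2\int_0^tS_r^*HS_r\,\d r,\qquad h(x)=\langle Hx,x\rangle .$$
Part (i) below is a form of Tur\'an's inequality for exponential sums \cite{Tu}.

\begin{lemma}\label{diss}
Let $0<t\le t'$.
\begin{itemize}
\item[(i)] If $(Q,B)\in\mathcal O_N$, then $R_{t'}\le\e^{5N}(t'/t)^{2N-1}R_t$.
\item[(ii)] If $(Q,B)\in\mathcal O_{N,\psi}$, $0<s\le1$ and $x\in\C^N$, then
$$\int_0^th(S_rx)^s\,\d r\ge\frac{\sin^{2s}\psi}{2}\,\frac{t}{t'}
\int_0^{t'}h(S_rx)^s\,\d r .$$
In particular, $R_t\ge\frac{t\sin^2\psi}{2t'}R_{t'}$.
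\end{itemize}
\end{lemma}

\begin{proof}
(i) The eigenvalues $z_1,\dots,z_N$ of $X=S_{t/N}$ lie in the unit disk. Newton
interpolation and the Cayley-Hamilton theorem give
$X^m=\sum_{k<N}\delta_k\prod_{j\le k}(X-z_j)$. Here $\delta_k$ is a divided
difference of $z^m$ of order $k$, so $|\delta_k|\le\binom mk$. Hence, for
$0\le m<Nt'/t$,
$$X^m=\sum_{j<N}c_jX^j,\qquad
\sum_{j<N}|c_j|\le\sum_{k<N}\frac{(2m)^k}{k!}\le\e^{2N}(t'/t)^{N-1}.$$
The seminorm $|y|_*=\langle R_{t/N}y,y\rangle^{1/2}$ satisfies
$\langle R_{kt/N}x,x\rangle=\sum_{m<k}|X^mx|_*^2$. Therefore
$|X^mx|_*^2\le\e^{4N}(t'/t)^{2N-2}\langle R_tx,x\rangle$. It remains to sum over at
most $2Nt'/t$ values of $m$ and to use $2N\le\e^N$.

(ii) We have $A=H^{1/2}(I+\mathrm iY)H^{1/2}$ with $Y=Y^*$ and $\|Y\|\le\cot\psi$.
Thus $|\langle Ax,y\rangle|\le h(x)^{1/2}h(y)^{1/2}/\sin\psi$. It follows that
\begin{align*}
\int_0^{t'}h(S_ry)\,\d r&=\frac{|y|^2-|S_{t'}y|^2}{2}
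\le\re\langle y-S_{t'}y,y\rangle=\re\int_0^{t'}\langle AS_ry,y\rangle\,\d r\\
&\le\frac1{\sin\psi}\Big(t'h(y)\int_0^{t'}h(S_ry)\,\d r\Big)^{1/2}.
\end{align*}
By Jensen's inequality, $\int_0^{t'}h(S_ry)^s\,\d r\le t'h(y)^s/\sin^{2s}\psi$.
Taking $y=S_{r_0}x$ with $0<r_0<t$, we obtain
$$\int_0^{t'}h(S_rx)^s\,\d r\le\int_0^th(S_rx)^s\,\d r
+\frac{t'}{\sin^{2s}\psi}\,h(S_{r_0}x)^s .$$
We conclude by averaging over $r_0$.
\end{proof}

\begin{remark}
Since $|Q^{1/2}\e^{rB^\top}\xi|^2=2h(S_rQ_\infty^{1/2}\xi)$, part (ii) replaces the
compactness step in the proof of \cite[Proposition 1]{CM}. For
$(Q,B)\in\mathcal O_{N,\psi}$ and $0<s\le1$, that estimate for the fractional
equation in $L^2(\R^N,\d x)$ therefore holds with $c=\frac12\sin^{2s}\psi$, whatever
$N$ and $T$. Theorem \ref{main} will show that $L^2_\mu$ admits no such
dimension-free linear exponent.
\end{remark}

The factor $N^{-a}$ comes from the next lemma. For $0<\psi<\frac\pi2$ we put
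$$\gamma=\frac{\sin\psi\,(1-\cos\psi)}{36},\qquad b=6\gamma N^{-a}.$$

\begin{lemma}\label{poly}
Let $0<\psi<\frac\pi2$. If a polynomial $p$ of degree at most $N$ maps the closed
unit disk into $\Gamma_\psi$, then $\re p(1)\ge b\,\re p(0)$.
\end{lemma}

\begin{proof}
Adding a small positive constant, we may assume that $p$ takes its values in the
interior of $\Gamma_\psi$. We start with Laguerre's classical argument on polar
derivatives. For $v\notin\Gamma_\psi$, write
$p(\zeta)-v=c\prod_{j=1}^N(1-\beta_j\zeta)$ with $|\beta_j|<1$. For
$|\zeta|,|\eta|\le1$,
$$\frac{p(\zeta)+(\eta-\zeta)p'(\zeta)/N-v}{p(\zeta)-v}
=\frac1N\sum_{j=1}^N\frac{1-\beta_j\eta}{1-\beta_j\zeta}\ne0,$$
because $\beta\mapsto\frac{1-\beta\eta}{1-\beta\zeta}$ maps the open unit disk onto a
convex set that omits $0$. Letting $\eta$ vary, we see that $\Gamma_\psi$ contains a
closed disk of radius $R=|p'(\zeta)|/N$ to which $p(\zeta)$ belongs. Its center $m$
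satisfies $R\le\cos\psi\,\re m$. With $\kappa=1-\cos\psi$, this yields
$$\re p(\zeta)\ge\re m-R\ge\kappa\,\re m\ge\kappa|p'(\zeta)|/N .$$
By Gronwall's lemma, $\re p(1)\ge\e^{-1}\re p(r)$ for $r=1-\kappa/N$. The function
$p^{1/a}$ has positive real part, so the Schwarz lemma gives
$$\re p(r)\ge\sin\psi\,|p(r)|\ge\sin\psi\Big(\frac{1-r}{1+r}\Big)^a|p(0)|
\ge\frac{\kappa\sin\psi}{2}N^{-a}\re p(0).$$
Since $2\e<6$, the lemma follows.
\end{proof}

We pass from polynomials to matrices by the standard device of conjugating a
triangular matrix by diagonal ones. Let $0\le\psi<\frac\pi2$ and
$D=\diag(d_1,\dots,d_N)$ with $d_1\ge\dots\ge d_N>0$. Denote by
$\mathcal C_\psi(D)$ the set of complex upper triangular matrices $X$ with
$\re X_{jj}=d_j$ and $W(X)\subset\Gamma_\psi$. By \eqref{spec} and Schur's theorem,
in a suitable orthonormal basis and for a suitable $D$, the matrix $A$ belongs to
$\mathcal C_0(D)$. It belongs to $\mathcal C_\psi(D)$ if
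$(Q,B)\in\mathcal O_{N,\psi}$.

\begin{lemma}\label{tri}
Let $X\in\mathcal C_\psi(D)$ and $t\ge0$.
\begin{itemize}
\item[(i)] If $V=\diag(v_j)$ with $v_1\ge\dots\ge v_N>0$, then
$V^{-1}XV\in\mathcal C_\psi(D)$.
\item[(ii)] If $\psi>0$, then $\re X\ge bD$ and $\|\e^{-tX}\e^{btD}\|\le1$.
\item[(iii)] We have $\re X\le ND$, $\|\e^{-tX}\e^{tD/3}\|\le2^N$ and
$\|\e^{-3tD}\e^{tX}\|\le2^N$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The entries $X_{ij}(v_j/v_i)^z$, $i\le j$, of $V^{-z}XV^z$ are bounded and
holomorphic for $\re z\ge0$. For imaginary $z$, this matrix is unitarily equivalent
to $X$. The claim follows from Poisson's formula at $z=1$, since $\Gamma_\psi$ is
closed and convex.

(ii) Let $X(\zeta)$ be the upper triangular matrix with entries $X_{ij}\zeta^{j-i}$.
For $|\zeta|=1$ it is unitarily equivalent to $X$. Hence the polynomial
$p(\zeta)=\langle X(\zeta)x,x\rangle$, of degree less than $N$, maps the unit circle,
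and then the disk, into $\Gamma_\psi$. As $\re p(0)=\langle Dx,x\rangle$, Lemma
\ref{poly} gives $\re X\ge bD$. Now $Z(t)=\e^{-tX}\e^{btD}$ solves
$$Z'=-Z\,\big(\e^{-btD}X\e^{btD}-bD\big).$$
By (i) and what we just proved, the last factor has nonnegative real part. So
$(ZZ^*)'\le0$ and $\|Z\|\le1$.

(iii) The first bound follows from $|(\re X)_{ij}|\le(d_id_j)^{1/2}$. Let
$\Delta=\diag(2^{-j})$ and $Y=X(\frac12)=\Delta^{-1}X\Delta$. Harnack's inequality
for $\re p$ gives $\frac13D\le\re Y\le3D$. By (i), the same bounds hold for
$V^{-1}YV=(V^{-1}XV)(\frac12)$. Arguing as in (ii), we get
$\|\e^{-tY}\e^{tD/3}\|\le1$. Likewise, $Z(t)=\e^{-3tD}\e^{tY}$ solves
$Z'=(\e^{-3tD}Y\e^{3tD}-3D)Z$, so $(Z^*Z)'\le0$ and $\|Z\|\le1$. Finally, we
conjugate by $\Delta$, which commutes with $D$ and satisfies
$\|\Delta\|\|\Delta^{-1}\|\le2^N$.
\end{proof}

\section{Logarithmic convexity with a prescribed angle}\label{s4}
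The following examples will give the upper bound.

\begin{lemma}\label{ex}
Let $0<\psi<\frac\pi2$, let $1\le n\le N$ be an integer and let $\ell\ge n$. There
are a pair in $\mathcal O_{N,\psi}$ and a linear function $u_0$ such that
$$\|u_0\|_\mu=1,\qquad\|u(1)\|_\mu\le\e^{-\ell},\qquad
\|(-\mathcal A_\mu)^\varepsilon u_0\|_\mu\le(6\pi\ell n^{-a})^\varepsilon
\quad(0<\varepsilon\le1).$$
\end{lemma}

\begin{proof}
We may assume $N=n$, since we can afterwards replace $A$ by $A\oplus I$. Identify
$\C^n$ with the polynomials of degree less than $n$ in $L^2$ of the unit circle,
with basis $\zeta^{n-1},\dots,\zeta,1$. Let $J$ be multiplication by $\zeta$ followed
by truncation. For $\beta>0$, the real upper triangular matrix $(I-J)^\beta$ is then
multiplication by $(1-\zeta)^\beta$ followed by truncation.

Take $A=6\ell(I-J)^a$. On the circle, $(1-\zeta)^a$ lies in $\Gamma_\psi$ and has
positive real part for $\zeta\ne1$. So $\re A>0$ and
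$A\in\mathcal C_\psi(6\ell I)$. Lemma \ref{tri}(iii) gives
$\|S_1\|\le2^n\e^{-2\ell}\le\e^{-\ell}$.

Let $u_0$ correspond to the unit vector $x$ proportional to
$\sum_{k=1}^n\sin(\frac{\pi k}{n+1})\zeta^{k-1}$. Then
$\|(1-\zeta)x\|_{L^2}=2\sin\frac{\pi}{2n+2}\le\frac\pi n$. By H\"older's inequality,
$$|A^\varepsilon x|\le(6\ell)^\varepsilon\|(1-\zeta)^{a\varepsilon}x\|_{L^2}
\le(6\ell)^\varepsilon(\pi/n)^{a\varepsilon},$$
which proves the last bound.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{main}
Let $0<\psi<\frac\pi2$, $N\ge1$ and $0<\tau<1$. Then
\begin{equation}\label{two}
\max\big\{w_\psi(\tau),\ \gamma N^{-a}\tau\big\}\le\Theta_{N,\psi}(\tau)
\le2(12\pi\tau)^{\frac{\pi}{2\psi}}+12\pi N^{-a}\tau .
\end{equation}
Hence $\Theta_{N,\psi}(\tau)\asymp_\psi\tau^{\pi/(2\psi)}+N^{-a}\tau$. Moreover,
$\Theta_{N,\psi}(\tau)\to w_\psi(\tau)$ as $N\to\infty$.
\end{theorem}

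\begin{proof}
We take $T=1$. Let $(Q,B)\in\mathcal O_{N,\psi}$, with $A\in\mathcal C_\psi(D)$, and
set $\tau_0=N^{a-1}$. For $\tau\ge\tau_0$ we have
$\tau^{\pi/(2\psi)}\ge N^{-a}\tau$. By Theorem \ref{known}, the lower bound thus
reduces to proving $\theta(\tau,1)\ge b\tau/6$ for $\tau<\tau_0$. Using the
functional calculus, we split
$$G=G_1+G_2,\qquad G_1=\min(G,N),\qquad G_2=(G-N)_+ .$$

\emph{Step 1: the part $G_1$.} Since $w(\tau_0)\ge\frac1{2N}$, Theorem \ref{known}
and Proposition \ref{exact} give $R_{\tau_0}\ge I-\e^{-G/N}\ge G_1/(2N)$. By Lemma
\ref{diss}(ii),
$$R_\tau\ge\frac{\sin^2\psi}{4}N^{-a}\tau\,G_1\ge b\tau G_1 .$$
Therefore $S_\tau^*S_\tau\le\e^{-b\tau G_1}$, and in particular
\begin{equation}\label{g1}
\|S_\tau\e^{b\tau G_1/3}\|\le1 .
\end{equation}

\emph{Step 2: the part $G_2$.} By Lemma \ref{tri}(i), the matrix
$X=D^{-1/2}AD^{1/2}$ lies in $\mathcal C_\psi(D)$. Lemma \ref{tri}(iii) gives
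$H\le ND$ and $\e^{rX}\e^{rX^*}\le4^N\e^{6rD}$. As $\e^{2G}=\e^A\e^{A^*}$, we obtain
\begin{align*}
\e^{2G}-I&=2\int_0^1\e^{rA}H\e^{rA^*}\d r
\le2N\int_0^1D^{1/2}\e^{rX}\e^{rX^*}D^{1/2}\,\d r\\
&\le\frac{N4^N}{3}(\e^{6D}-I)\le\e^{2N}(\e^{6D}-I).
\end{align*}
For $g\ge0$ one has $\e^{2(g-N)_+}\le1+\e^{-2N}(\e^{2g}-1)$. Hence
$\e^{2G_2}\le\e^{6D}$. We invert this inequality and raise it to the power
$b\tau/3\le1$, which preserves the order by the L\"owner-Heinz theorem. Together
with Lemma \ref{tri}(ii), this gives
$S_\tau^*S_\tau\le\e^{-2b\tau D}\le\e^{-2b\tau G_2/3}$, that is,
\begin{equation}\label{g2}
\|S_\tau\e^{b\tau G_2/3}\|\le1 .
\end{equation}
Since $G_1$ and $G_2$ commute, \eqref{g1} and \eqref{g2} yield
$$\|S_\tau\e^{b\tau G/6}\|^2
=\big\|(S_\tau\e^{b\tau G_1/3})(S_\tau\e^{b\tau G_2/3})^*\big\|\le1 .$$
The lower bound in \eqref{two} now follows from Proposition \ref{exact}.

\emph{Step 3: the upper bound.} Let $\nu=(12\pi\tau)^{-\pi/(2\psi)}$. The bound is
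trivial if $\nu<1$. Otherwise, apply Lemma \ref{ex} with
$\ell=n=\min(N,\lfloor\nu\rfloor)$. Then $y:=6\pi\tau n^{1-a}\le\frac12$, and
$$\e^{-2y}\le1-y\le1-\tau\|\mathcal A_\mu u_0\|_\mu\le\|u(\tau)\|_\mu
\le\e^{-n\theta(\tau,1)}.$$
So $\theta(\tau,1)\le12\pi\tau n^{-a}\le12\pi\tau(N^{-a}+2\nu^{-a})$. This is the
upper bound, because $12\pi\tau\nu^{-a}=1/\nu$.

\emph{Step 4: passage to the limit.} Replacing $A$ by $A\oplus1$ shows that
$\Theta_{N,\psi}(\tau)$ is nonincreasing in $N$. Let $\theta_*\ge w(\tau)$ be its
limit. We test $\theta_*$ on translations in the Bergman space of $\Sigma$.

Equip $V_N=\mathrm{span}\{z^k\e^{-z}:k<N\}$ with the norm of $L^2(\Sigma)$ for the
area measure, and let $A=-\d/\d z$ on $V_N$. Since $\Sigma$ is symmetric, the Gram
matrix of these functions is real. So $A$ is a real matrix in the orthonormalized
basis. For $\zeta\in\overline\Sigma$, the map $\e^{-\zeta A}f=f(\cdot+\zeta)$ is a
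contraction. Also
$2\re\langle Af,f\rangle=\sin\psi\int_{\partial\Sigma}|f|^2\,|\d z|>0$ for $f\ne0$.
Thus $A$ comes from a pair in $\mathcal O_{N,\psi}$, and
\begin{equation}\label{berg}
\|f\|_{L^2(\tau+\Sigma)}\le\|f\|_{L^2(\Sigma)}^{1-\theta_*}
\|f\|_{L^2(1+\Sigma)}^{\theta_*}
\end{equation}
for all $f$ in the closure $V$ of $\bigcup_NV_N$.

We claim that $\e^{-z}g\in V$ for every bounded holomorphic $g$ on $\Sigma$. The map
$\lambda\mapsto\e^{-\lambda z}$ is holomorphic from the interior of $\Gamma_\psi$ to
$L^2(\Sigma)$. Its Taylor coefficients at $1$ lie in $V$, hence so do its values.
Then $V$ contains
$$\frac{\e^{-z}}{(1+z)^{k+1}}
=\frac1{k!}\int_0^\infty\lambda^k\e^{-\lambda}\e^{-(1+\lambda)z}\,\d\lambda,
\qquad k\ge0.$$
The image of $\Sigma$ under $1/(1+z)$ is an intersection of two disks, so it is
bounded and convex. By a dilation and Runge's theorem, $g$ is a bounded pointwise
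limit of polynomials in $1/(1+z)$. The claim follows by dominated convergence.

Fix $\tau'\in(\tau,1)$. By \eqref{berg} and the mean value property,
\begin{equation}\label{sup}
|g(\tau')|\le C\Big(\sup_\Sigma|g|\Big)^{1-\theta_*}
\Big(\sup_{1+\Sigma}|g|\Big)^{\theta_*},
\end{equation}
with $C$ independent of $g$.

\emph{Step 5: choice of $g$.} Let $w(\tau')<\sigma<\sigma'<1$. Take a smooth
function $\chi_0$ equal to $1$ on $[0,\sigma]$ and to $0$ on $[\sigma',1]$. Let
$\chi=\chi_0(w)$ on $\Omega$, extended by zero to a smooth function on $\Sigma$. By
\eqref{conf}, $\Phi'$ is bounded on $\{\sigma\le w\le\sigma'\}$, so $\nabla\chi$ is
bounded. For $L>0$, put $F=(1+z)^{-3}\e^{-L\Phi}$. Then
$|F\bar\partial\chi|\le C\e^{-\sigma L}|1+z|^{-3}$ on $\Sigma$. Hence the Cauchy
transform $v=\frac1{\pi z}*(\mathbf 1_\Sigma F\bar\partial\chi)$ satisfies
$|v|\le C\e^{-\sigma L}$. The function $g=\chi F-v$ is holomorphic on $\Sigma$, and
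$$\sup_\Sigma|g|\le C,\qquad\sup_{1+\Sigma}|g|\le C\e^{-\sigma L},\qquad
|g(\tau')|\ge\tfrac18\e^{-Lw(\tau')}-C\e^{-\sigma L},$$
with $C$ independent of $L$. Letting $L\to\infty$ in \eqref{sup} gives
$\sigma\theta_*\le w(\tau')$. Finally, we let $\sigma\to1$ and $\tau'\to\tau$.
\end{proof}

\begin{remark}
The spectral gap of $\mathcal A_\mu$ is $d_N$, and that of its symmetric part is the
least eigenvalue of $H$. By Lemma \ref{tri}(ii), their ratio is at most
$N^a/(6\gamma)$ on $\mathcal O_{N,\psi}$. The matrix of Lemma \ref{ex} with $n=N$
gives a ratio of at least $N^a/\pi$. So $N^a$ is also the order of the largest
acceleration that a non-reversible drift can produce under the angle constraint. The
unconstrained problem is solved in \cite{LNP}.
\end{remark}

\section{Logarithmic convexity without analyticity}\label{s5}
The lower bound in \eqref{two} degenerates as $\psi\to0$. Nevertheless, the exponent
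itself stays bounded away from zero when $N$ and $\tau$ are fixed.

\begin{theorem}\label{noangle}
There is an absolute constant $c>0$ such that
$$(c\tau)^{2N-1}\le\Theta_N(\tau)\le\tau^{2N-1},\qquad N\ge1,\quad0<\tau<1.$$
The upper bound remains true if the infimum is restricted to pairs with $Q>0$.
\end{theorem}

\begin{proof}
Take $T=1$. For $N=1$, Proposition \ref{exact} gives $\theta(\tau,1)=\tau$, so let
$N\ge2$. In this proof, $C$ denotes absolute constants. We may assume
$A\in\mathcal C_0(D)$. Put $Y=S_\tau^*S_\tau$, fix $x\in\C^N$, and set
$$E=\langle(Y^{-1}-I)x,x\rangle\ge\langle R_\tau x,x\rangle .$$
Let $v$ be a unit eigenvector of $G$ with eigenvalue $g$. We claim that
\begin{equation}\label{claim}
(\e^{2\theta g}-1)|\langle x,v\rangle|^2\le C^N\theta\,\tau^{1-2N}E
\qquad\text{for }0\le\theta\le\tau/24 .
\end{equation}
Granting this, choose $\theta=(c\tau)^{2N-1}$ with $c\le\frac1{24}$ so small that
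$C^Nc^{2N-1}\le1/N$ for all $N$. Summing \eqref{claim} over an orthonormal eigenbasis
gives $\e^{2\theta G}\le Y^{-1}$. The lower bound then follows from Proposition
\ref{exact}.

\emph{Step 1: the case $g\le1$.} Here
$\e^{2\theta g}-1\le\e^2\theta(1-\e^{-2g})$, and
$(1-\e^{-2g})|\langle x,v\rangle|^2\le\langle R_1x,x\rangle$. So \eqref{claim}
follows from Lemma \ref{diss}(i).

\emph{Step 2: the case $g>1$.} Let $P$ be the spectral projection of $D$ for
$[g/4,\infty)$. Lemma \ref{tri}(iii) gives $|S_tPv|\le2^N\e^{-tg/12}$ and
$$|(I-P)v|\le\e^{3g/4}|\e^{-3D}\e^AS_1v|\le2^N\e^{3g/4}|S_1v|=2^N\e^{-g/4}.$$
Consequently,
\begin{equation}\label{dec}
|S_tv|\le2^{N+1}\e^{-tg/12},\qquad0\le t\le1 .
\end{equation}
Let $t_k=\min(2^k\tau,1)$ for $k\ge0$, and let $m\ge1$ be the first index with
$t_m=1$. Then
$$(1-\e^{-2g})\langle x,v\rangle=\langle R_1x,v\rangle
=\langle R_\tau x,v\rangle+\sum_{k<m}\langle(R_{t_{k+1}}-R_{t_k})x,v\rangle .$$
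Since $Y^{-1}(I-Y)^2\le Y^{-1}-I$, the first term satisfies
$$|\langle R_\tau x,v\rangle|\le|Y^{-1/2}(I-Y)x|\,|Y^{1/2}v|\le E^{1/2}|S_\tau v| .$$
The matrix $R_{t_{k+1}}-R_{t_k}$ is nonnegative, and is bounded above by both
$R_{t_{k+1}}$ and $S_{t_k}^*S_{t_k}$. By the Cauchy-Schwarz inequality, the $k$-th
term of the sum has modulus at most
$\langle R_{t_{k+1}}x,x\rangle^{1/2}|S_{t_k}v|$. Lemma \ref{diss}(i) and \eqref{dec}
now yield
$$|\langle x,v\rangle|\le C^NE^{1/2}\sum_{k<m}2^{k(N-\frac12)}\e^{-2^k\tau g/12}.$$
We have $(\e^{2\theta g}-1)^{1/2}\le(2\theta g)^{1/2}\e^{\tau g/24}$ and
$g^{1/2}\e^{-2^k\tau g/24}\le C(2^k\tau)^{-1/2}$. Hence
$$(\e^{2\theta g}-1)^{1/2}|\langle x,v\rangle|
\le C^N\Big(\frac{\theta E}{\tau}\Big)^{1/2}\sum_{k<m}2^{k(N-1)}.$$
The last sum is at most $2\tau^{1-N}$, because $N\ge2$ and $2^{m-1}<1/\tau$. This
proves \eqref{claim}.

\emph{Step 3: the upper bound.} We use a chain damped at one end, a standard example
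of maximal hypocoercivity index; see \cite{AAC} for the short-time decay of such
systems. Let $J$ be the nilpotent Jordan block of size $N$, and let
$A_0=e_1e_1^\top+J-J^\top$. This matrix is tridiagonal, so
$\langle A_0^ke_N,e_1\rangle$ equals $0$ for $k<N-1$ and $\pm1$ for $k=N-1$. Thus,
for some $c_N>0$,
$$1-|\e^{-tA_0}e_N|^2=2\int_0^t|\langle\e^{-rA_0}e_N,e_1\rangle|^2\,\d r
\sim c_Nt^{2N-1}\qquad(t\to0).$$
For $\eta>0$, the matrix $A=\eta A_0+\eta^{2N}I$ comes from a pair with $Q>0$.
Testing \eqref{lc} with $K=1$ on the linear function given by $e_N$, we find
$$\theta(\tau,1)\le\frac{\log|S_\tau e_N|}{\log|S_1e_N|}\longrightarrow\tau^{2N-1}
\qquad(\eta\to0).$$
This completes the proof.
\end{proof}

\section{Stability estimates in the space
\texorpdfstring{$L^2_\mu(\R^N)$}{L2mu}}\label{s6}
We first measure the whole final state. The next result shows that the dimension
starts to help once the measurement error falls below $\e^{-N}$.

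\begin{theorem}\label{back}
Let $0<\psi<\frac\pi2$, $0<\varepsilon\le1$, $M>0$ and $L\ge1$, and put
$\beta=\min(N,L)^a/L$. If $(Q,B)\in\mathcal O_{N,\psi}$ and
\begin{equation}\label{adm}
\|(-T\mathcal A_\mu)^\varepsilon u_0\|_\mu\le M,\qquad\|u(T)\|_\mu\le M\e^{-L},
\end{equation}
then $\|u_0\|_\mu\le\frac8\gamma M\beta^\varepsilon$. Conversely, there are a pair in
$\mathcal O_{N,\psi}$ and a datum satisfying \eqref{adm} for which
$\|u_0\|_\mu\ge\frac1{12\pi}M\beta^\varepsilon$.
\end{theorem}

\begin{proof}
Take $T=1$. Since $\e^{-L/2}\le1/L\le\beta\le\beta^\varepsilon$, we may assume
$\|u_0\|_\mu\ge2M\e^{-L/2}$. Then $\|u(1)\|_\mu\le\frac12\e^{-L/2}\|u_0\|_\mu$.

Let $\tau=\min(1,2\beta/\gamma)$. If $\tau<1$, Theorems \ref{known} and \ref{main}
give
$$\theta(\tau,1)\ge\gamma\max\{\tau^{1/(1-a)},N^{-a}\tau\}\ge2/L,$$
where we use the first term for $L\le N$ and the second for $L>N$. Hence
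$\|u(\tau)\|_\mu\le\frac12\|u_0\|_\mu$, and this also holds if $\tau=1$.

For $\re z\ge0$ we have $|1-\e^{-z}|\le2|z|^\varepsilon$. Von Neumann's inequality
for the accretive matrices $-\mathcal A_\mu|_{\mathcal H_n}$, $n\ge1$, then gives
$\|u_0-u(\tau)\|_\mu\le2\tau^\varepsilon M$. Therefore
$\|u_0\|_\mu\le4\tau^\varepsilon M\le\frac8\gamma M\beta^\varepsilon$.

For the converse, apply Lemma \ref{ex} with $\ell=L$ and
$n=\min(N,\lfloor L\rfloor)$. The resulting datum has norm $1$ and satisfies
\eqref{adm} with $M=(12\pi/\beta)^\varepsilon$. The general case follows by
homogeneity.
\end{proof}

Finally, we return to the inverse problem of \cite{CM}. A measurable set
$\omega\subset\R^N$ is \emph{thick} if $\inf_x|\omega\cap(x+[0,l]^N)|>0$ for some
$l>0$. For such a set, \cite[Theorem 2.1(iii)]{BJP} and a linear change of variables
provide $C_0\ge1$ such that
\begin{equation}\label{si}
\|p\|_\mu\le C_0\e^{C_0\sqrt m}\|p\|_{L^2_\mu(\omega)}
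\quad\text{for all polynomials $p$ of degree at most $m$}.
\end{equation}

\begin{theorem}\label{thick}
Let $(Q,B)\in\mathcal O_N$ with $Q>0$, let $\omega$ be thick and let
$0<\varepsilon\le1$. There are $C,L_0>0$, depending on $(Q,B,\omega,T,\varepsilon)$,
with the following property. If $L\ge L_0$ and
$$\|u_0\|_\mu+\|(-\mathcal A_\mu)^\varepsilon u_0\|_\mu\le M,\qquad
\|u\|_{L^2(0,T;L^2_\mu(\omega))}\le M\e^{-L},$$
then $\|u_0\|_\mu\le CML^{-2\varepsilon}$. If $\omega$ is not dense in $\R^N$, the
exponent $2\varepsilon$ cannot be increased.
\end{theorem}

\begin{proof}
Let $P_m$ be the orthogonal projection onto the polynomials of degree at most $m$,
and let $\lambda>0$ be the least eigenvalue of $H$. By \eqref{sq},
\begin{equation}\label{high}
\|(I-P_m)u(t)\|_\mu\le\e^{-\lambda mt}\|u_0\|_\mu .
\end{equation}
Take $m=L^2/(4C_0^2)$ and $T'=8C_0^2/(\lambda L)$, so that $T'\le T$ for large $L$.
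For $T'/2\le t\le T'$, estimates \eqref{si} and \eqref{high} give
$$\|u(T')\|_\mu\le\|u(t)\|_\mu
\le C_0\e^{L/2}\big(\|u(t)\|_{L^2_\mu(\omega)}+2M\e^{-L}\big).$$
Averaging in $t$, we get
$\|u(T')\|_\mu\le CM\sqrt L\,\e^{-L/2}\le(T')^\varepsilon M\e^{-L/3}$ for large $L$.
Theorem \ref{back}, with $(T',(T')^\varepsilon M,L/3)$ in place of $(T,M,L)$, yields
$\|u_0\|_\mu\le CM(T'/L)^\varepsilon$. This is the stated estimate.

If $\omega$ is not dense, there is a closed cube $U=[x_0,x_0+l]\times U'$ at distance
$\delta>0$ from $\omega$. Fix a nonzero smooth function $\eta$ supported in $U'$
(with $\eta=1$ if $N=1$). For large integers $k$, set
$$\chi_k=\mathbf 1_U\,\eta(x')\sin^{k+2}\frac{\pi(x_1-x_0)}{l},\qquad
u_0=\rho^{-1}\partial_1^k\chi_k .$$
Then $u_0\in H^2(\R^N)$ is supported in $U$. The power of the sine is a sum of
exponentials that are orthogonal on $[x_0,x_0+l]$. Its top frequency is $\pi(k+2)/l$,
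with a coefficient of modulus $2^{-k-2}$. Hence, with constants independent of $k$,
$$\|u_0\|_\mu\ge(ck)^k,\qquad\|\mathcal A_\mu u_0\|_\mu\le Ck^2\|u_0\|_\mu .$$
By the moment inequality, we may take $M=Ck^{2\varepsilon}\|u_0\|_\mu$.

Polynomials of degree at most $m$ satisfy
$\|\partial_1p\|_\mu\le C\sqrt m\|p\|_\mu$. Integrating by parts $k$ times, we obtain
$\|P_mu_0\|_\mu\le(C\sqrt m)^k$. With $m=c'k^2$ and $c'$ small, \eqref{high} gives
\begin{equation}\label{late}
\|u(t)\|_\mu\le\big(\e^{-k}+\e^{-\lambda c'k^2t}\big)\|u_0\|_\mu .
\end{equation}

For short times we use Davies' method of exponential weights. We have
$\mathcal A_\mu u=\rho^{-1}\mathrm{div}(\rho\,\mathsf Q\nabla u)$, where
$\mathsf Q=-2Q_\infty B^\top$ has symmetric part $Q>0$. For
$\phi=\min(\mathrm{dist}(\cdot,U),\delta)$, integration by parts and Young's
inequality give
$\frac{\d}{\d t}\|\e^{k\phi}u\|_\mu^2\le2C_1k^2\|\e^{k\phi}u\|_\mu^2$. Thus
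$$\|u(t)\|_{L^2_\mu(\omega)}\le\e^{-k\delta+C_1k^2t}\|u_0\|_\mu .$$
We use this bound for $t\le\delta/(2C_1k)$ and \eqref{late} for larger $t$. The
hypotheses then hold with $L=c''k$ for some $c''>0$, while
$\|u_0\|_\mu\ge cML^{-2\varepsilon}$. Letting $k\to\infty$ proves optimality.
\end{proof}

\begin{remark}
For an equation of angle $\psi$, the proofs in \cite{ACM} and
\cite[Theorem 3.4]{CM} give logarithmic exponents smaller than
$2\psi\varepsilon/\pi$. The optimal exponent $2\varepsilon$ does not depend on the
angle. For the heat equation on a bounded domain, the corresponding rate goes back,
in dual form, to \cite{FZ}.
\end{remark}

\section{Conclusion and final comments}
For Ornstein-Uhlenbeck equations in $L^2_\mu$ with angle at least
$\psi\in(0,\frac\pi2)$, the harmonic measure is the best exponent valid in all
dimensions. In dimension $N$ it gives way to a linear exponent, with slope of order
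$N^{2\psi/\pi-1}$, when $t/T$ is below $N^{-2\psi/\pi}$. The gap between the two
exponents of \cite{CM} therefore disappears for each fixed equation with $Q>0$, but
it is real when uniformity in $N$ is required. Without an angle condition, the power
$2N-1$ is uniform and optimal.

The constants in \eqref{two} do not match. We do not know whether
$N\Theta_{N,\psi}(yN^{-2\psi/\pi})$ converges as $N\to\infty$ for fixed $y>0$, nor
whether $\Theta_N(\tau)=\tau^{2N-1}$. Proposition \ref{exact} relies on the Hilbert
space structure, and the same questions in $L^p_\mu$, $p\ne2$, are not treated here.

\end{document}
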